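# A Short Proof of Indexability for Risk-Averse Bandit Arms, With a Corrected Index

Claude

*Autonomous unpublished manuscript*

***Abstract*—Malekipirbazari and Çavuş state that each arm of a Markovian bandit with a dynamic coherent risk measure is indexable with their *risk-averse allocation index*. We show that this statement is false as printed, and we prove a corrected statement from a single identity. Indexability holds state by state under the original assumptions, but a minus sign in the denominator of the index must be moved outside the risk measure. The same identity shows that the printed formula is the exact index of a companion subproblem. The correction is needed for every law-invariant coherent risk measure other than the expectation. Moreover, the original subproblem may have no policy that is optimal from all initial states at once.**

***Index Terms*—Coherent risk measures, Gittins index, indexability, multiarmed bandit (MAB), optimal stopping.**

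## I. Introduction

A Markovian multiarmed bandit (MAB) consists of several Markov chains, one of which is advanced at each step while the others stay frozen. For expected discounted reward, Gittins [1] solves the problem by giving each state an index, namely the best ratio of discounted reward to discounted playing time. Weber [2] reads this ratio as a fair charge per play. Whittle [3] calls an arm *indexable* if the set of states in which it should rest grows with the charge.

Several studies replace the expectation by a worst-case criterion. Caro and Das Gupta [4] and Kim and Lim [5] obtain indices from robust Bellman equations. Cohen and Treetanthiploet [6] use optimal stopping under a nonlinear expectation. In these works, one nonlinear functional evaluates cost and charge together.

Malekipirbazari and Çavuş [7] use dynamic coherent risk measures and reach a single-arm subproblem in which cost and charge are evaluated separately. Their main theorem [7, Theorem IV.1] asserts that this subproblem is indexable with a ratio called the *risk-averse allocation index* (RAI). This line of work continues in [8] and [9], about which we make no claim.

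The theorem of [7] cannot be proved as printed. In this article, we do the following:

1) give a short proof that the subproblem of [7] is indexable state by state, and find its index;
2) identify, by the same proof, a subproblem whose index is the printed RAI;
3) show that the two assertions we give up, the printed formula and the existence of one optimal policy for all initial states, are false for the subproblem of [7].

The idea of comparing "play until a stopping time" with "never play" is the classical calibration argument of [1] and [2] (see also [10]), and [7] follows it as well. Our simplification is to reduce the comparison to one factorization, which settles both actions at once. It needs no Bellman equation, dual representation, convexity, or description of an optimal stopping time. We are not aware of an earlier report of the error.

## II. Problem Description and Preliminaries

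The theorem concerns one arm at a time, so we omit the arm label. The setting is that of [7].

1) The arm is a Markov chain on a finite set $\mathcal X$. We write $x_1=x,x_2,\dots$ for its trajectory under uninterrupted play.
2) Action $u_t=0$ ("play") incurs the cost $g(x_t)\le0$. Action $u_t=-1$ ("not play") costs nothing and freezes the state. The discount factor is $\beta\in(0,1)$.
3) A stationary policy that rests once sees the same state forever, so it rests forever. It therefore plays exactly at the steps $t<\tau$, for a stopping time $\tau\in\{1,2,\dots,\infty\}$. Its activity, action, and cost sequences are
$$a^\tau_t=\mathbb 1_{\{t<\tau\}},\qquad u^\tau_t=a^\tau_t-1,\qquad c^\tau_t=g(x_t)\,a^\tau_t .$$

Not playing at $x$ corresponds to $\tau=1$. The stationary policies that play at $x$ give a finite nonempty set $\mathcal T_x$ of stopping times $\tau\ge2$.

Let the trajectory be adapted to a filtration of finite $\sigma$-algebras $\mathcal F_t$, with $\mathcal F_1$ trivial. A *one-step conditional risk measure* $\rho_t$ maps $\mathcal F_{t+1}$-measurable variables to $\mathcal F_t$-measurable ones. It is convex, monotone, and positively homogeneous, and it satisfies $\rho_t(Y+Z)=Y+\rho_t(Z)$ for $\mathcal F_t$-measurable $Y$. The *dynamic risk measure* [11] of a bounded adapted sequence $Z$ is
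$$\varrho(Z)=\lim_{T\to\infty}\Big[Z_1+\rho_1\big(\beta Z_2+\dots+\rho_{T-1}(\beta^{T-1}Z_T)\cdots\big)\Big].\tag{1}$$
The limit exists because consecutive terms differ by at most $\beta^T\sup|Z_{T+1}|$.

Put $\varrho^+(Z)=\varrho(Z)$ and $\varrho^-(Z)=-\varrho(-Z)$. For either sign $\sigma\in\{+,-\}$ and any bounded deterministic sequence $d$,
$$\varrho^\sigma(0)=0,\qquad \varrho^\sigma\text{ is monotone},\qquad \varrho^\sigma(Z+d)=\varrho^\sigma(Z)+\sum_{t\ge1}\beta^{t-1}d_t.\tag{2}$$
Indeed, each truncation in (1) inherits these properties from the $\rho_t$, and they survive both the limit and the two changes of sign. Our proof uses no other property of the risk measure.

## III. Relaxation and the Single-Arm Subproblem

A Lagrangian relaxation of the MAB, followed by a decomposition over arms, leads in [7] to one subproblem for each arm and each charge $\nu\ge0$. We treat it together with a companion:
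$$\min_{\tau\in\{1\}\cup\mathcal T_x}J^\sigma_\nu(\tau),\qquad J^\sigma_\nu(\tau)=\varrho(c^\tau)+\nu\,\varrho^\sigma(u^\tau).\tag{3}$$
For $\sigma=+$, this is exactly the subproblem [7, (18)]. For $\sigma=-$, the charge is evaluated by $\varrho^-$ instead.

An action is *optimal at $x$* if it is the first action of some minimizer of (3) started at $x$. Let $\Theta_\nu$ be the set of states at which "not play" is optimal. The arm is *indexable* if $\Theta_\nu\subseteq\Theta_{\nu'}$ whenever $\nu\le\nu'$. Its *index* at $x$ is then $\inf\{\nu\ge0:x\in\Theta_\nu\}$, as in [7, (19)].

The proof in [7] argues for this state-by-state property and then infers a family of optimal policies from it. We examine that inference in Section V.

## IV. Indexability and Indices

*Definition IV.1:* For $x\in\mathcal X$ and $\sigma\in\{+,-\}$, let
$$\nu^\sigma(x)=\max_{\tau\in\mathcal T_x}N^\sigma(\tau),\qquad N^\sigma(\tau)=\frac{-\varrho(c^\tau)}{\varrho^\sigma(a^\tau)}.\tag{4}$$

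Written out, the two indices are
$$\nu^+(x)=\max_{\tau\in\mathcal T_x}\frac{\varrho(c^\tau)}{-\varrho(a^\tau)},\qquad \nu^-(x)=\max_{\tau\in\mathcal T_x}\frac{\varrho(c^\tau)}{\varrho(-a^\tau)}.$$
The second is the RAI of [7, (21)]. Thus [7] pairs the objective $J^+_\nu$ with the index $\nu^-$. In the correct statement, the signs agree.

*Theorem IV.1:* Fix $\sigma\in\{+,-\}$. For every $x\in\mathcal X$ and $\nu\ge0$ in subproblem (3):

1) "play" is optimal at $x$ if and only if $\nu\le\nu^\sigma(x)$;
2) "not play" is optimal at $x$ if and only if $\nu\ge\nu^\sigma(x)$.

In particular, the arm is indexable with index $\nu^\sigma$.

*Proof:* Let $\tau\in\mathcal T_x$. Since $a^\tau\ge(1,0,0,\dots)$ and $c^\tau\le0$, (2) gives $\varrho^\sigma(a^\tau)\ge1$ and $0\le N^\sigma(\tau)<\infty$. Since $u^\tau=a^\tau-1$, it also gives $\nu\varrho^\sigma(u^\tau)=\nu\varrho^\sigma(a^\tau)+J^\sigma_\nu(1)$. Therefore,
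$$J^\sigma_\nu(\tau)-J^\sigma_\nu(1)=\varrho^\sigma(a^\tau)\,\big(\nu-N^\sigma(\tau)\big).\tag{5}$$
"Play" is optimal exactly when (5) is nonpositive for some $\tau\in\mathcal T_x$, and "not play" exactly when it is nonnegative for all $\tau\in\mathcal T_x$. As the first factor is positive, these are statements 1) and 2). Hence $\Theta_\nu=\{x:\nu^\sigma(x)\le\nu\}$, which grows with $\nu$. ∎

*Remark:* The theorem also holds if $\mathcal T_x$ is replaced, in both (3) and (4), by the set of all stopping times $\tau\ge2$. Finiteness served only to ensure that the extrema are attained. In the larger class, the sequences $a^\tau$ form a closed subset of a countable product of finite sets, hence a compact space. The limit (1) is uniform in $\tau$, so $J^\sigma_\nu$ and $N^\sigma$ are continuous on this space and attain their extrema.

## V. Comparison of the Risk-Averse Indices

The error in [7] occurs in the display following its inequality (24). There, the number $\varrho(-1,-1,\dots)-\varrho(u^\tau)$ is equated with $-\sum_{t<\tau}\beta^{t-1}$, and then with $\varrho(-a^\tau)$. This is valid for deterministic $\tau$, but in general the middle expression is random. By (2), the correct value is $-\varrho(a^\tau)$. The next example shows that the conclusion fails along with this step.

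*Example V.1:* Take $\sigma=+$, $\beta=1/2$, and the first-order mean-semideviation
$$\rho_t(Z)=\mathbb E[Z\mid\mathcal F_t]+\mathbb E\big[(Z-\mathbb E[Z\mid\mathcal F_t])_+\mid\mathcal F_t\big],$$
where $\mathcal F_t$ is generated by $x_1,\dots,x_t$. To two equally likely values $y$ and $z$, it assigns $\frac34\max\{y,z\}+\frac14\min\{y,z\}$.

The arm has states $q,s,h,\ell$, of which $h$ and $\ell$ are absorbing. From $s$, it moves to $h$ or $\ell$ with equal probabilities. From $q$, it moves to $h$ or $s$ with equal probabilities. The cost is $-1$ at $h$ and $0$ elsewhere. Table I lists all stationary policies with nonzero cost, ignoring actions at states they never reach.

TABLE I
POLICIES WITH NONZERO COST IN EXAMPLE V.1

| Initial state | States played | $-\varrho(c^\tau)$ | $\varrho^+(a^\tau)$ | $\varrho^-(a^\tau)$ | $J^+_{1/6}(\tau)-J^+_{1/6}(1)$ |
|---|---|---|---|---|---|
| $s$ | $s,h$ | $1/4$ | $7/4$ | $5/4$ | $1/24$ |
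| $s$ | $s,h,\ell$ | $1/4$ | $2$ | $2$ | $1/12$ |
| $q$ | $q,h$ | $1/4$ | $7/4$ | $5/4$ | $1/24$ |
| $q$ | $q,s,h$ | $11/32$ | $63/32$ | $55/32$ | $-1/64$ |
| $q$ | $q,s,h,\ell$ | $11/32$ | $2$ | $2$ | $-1/96$ |

For instance, consider the fourth row. After the first step, the branch through $h$ contributes discounted reward $1$ and time $1$. By the first row, the branch through $s$ contributes $1/8$ and $7/8$. Thus
$$-\varrho(c^\tau)=\tfrac34\cdot\tfrac18+\tfrac14=\tfrac{11}{32},\qquad \varrho^+(a^\tau)=1+\tfrac34+\tfrac14\cdot\tfrac78=\tfrac{63}{32}.$$
At $\nu=1/6$, a policy that plays but has zero cost is strictly worse than not playing. We draw two conclusions.

1) *The printed index is incorrect.* We have $\nu^+(s)=1/7<1/6<1/5=\nu^-(s)$. At $\nu=1/6$, the RAI prescribes "play" at $s$, although "not play" is the only optimal action. Taking the supremum in the RAI over more stopping times cannot lower it, so the contradiction remains.

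2) *No stationary policy is optimal from all initial states.* At $\nu=1/6$, every policy that is optimal from $s$ rests at $s$, whereas every policy that is optimal from $q$ plays at $s$. Hence no choice of index can strengthen Theorem IV.1 to give one optimal policy for all initial states.

The first failure does not depend on the choice of mean-semideviation.

*Proposition V.1:* Fix $\beta\in(0,1)$. Let $\rho$ be a law-invariant coherent risk measure on the finitely valued random variables of an atomless probability space. Suppose that each $\rho_t$ applies $\rho$ to the conditional law given $x_1,\dots,x_t$. Then $\nu^+=\nu^-$ for every arm if and only if $\rho$ is the expectation.

*Proof:* For the expectation, $\varrho^+=\varrho^-$. For the converse, consider the seminorm $\delta(Z)=\rho(Z)+\rho(-Z)$. If it vanishes on all indicators, it vanishes identically. Then $\rho$ is odd and sublinear, hence linear. In that case $\rho(\mathbb 1_B)$ is a monotone additive function of $\mathbb P(B)$ with value $1$ at $1$, so $\rho$ is the expectation. Any other $\rho$ therefore admits an event $B$ with $\delta(\mathbb 1_B)>0$.

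Take the four-state arm that follows the path $1,2,3,4,4,\dots$ on $B$ and the path $1,3,4,4,\dots$ otherwise. Let the cost be $-1$ at state $3$ and $0$ elsewhere. Playing forever earns at least $\beta^2$ on both paths, so $\nu^+(1)>0$.

Choose $\tau\in\mathcal T_1$ attaining $\nu^+(1)$. It must play at state $3$. We may assume that it rests at state $4$, since this preserves $c^\tau$ and does not increase $\varrho(a^\tau)$. It then plays once or three times on $B$, and twice otherwise. Consequently,
$$\sum_{t\ge1}\beta^{t-1}a^\tau_t=b+b'\,\mathbb 1_B$$
for constants $b$ and $b'\ne0$. All randomness is resolved by the first transition, so
$$\varrho^+(a^\tau)-\varrho^-(a^\tau)=|b'|\,\delta(\mathbb 1_B)>0 .$$
It follows that $\nu^-(1)\ge N^-(\tau)>N^+(\tau)=\nu^+(1)$. ∎

## VI. Conclusion

State-by-state indexability of a risk-averse arm follows from the factorization (5), which rests only on normalization, monotonicity, and translation invariance. For the subproblem of [7], the index is $\nu^+$. The printed RAI $\nu^-$ is the index of the companion subproblem.

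The counterexamples concern the exact statement of [7, Theorem IV.1]. They do not contradict the numerical performance of the RAI reported there. Which of the two indices gives the better heuristic for the full MAB is a question for future work.
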